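# Maximum Flows in Generalized Processing Networks: Almost-Linear Time with a Tolerance on the Ratios

Claude

*Autonomous unpublished manuscript*

In a generalized processing network, an edge $e$ may carry at most a fraction $\alpha_e$ of the flow that leaves its tail. We show that, on every directed graph with $n$ nodes and $m$ edges, a flow of value at least $(1-\delta)\mathrm{OPT}-\eta$ can be found in $m^{1+o(1)}/\delta$ time if these ratio constraints may be exceeded by a factor $1+\delta$ and an additive term $\eta$. Capacities and flow conservation hold exactly. The result follows from an algorithm for circulations with linear side constraints of arbitrary signs. On acyclic graphs, we remove the tolerance and obtain a $(1-\varepsilon)$-approximation scheme running in $m^{1+o(1)}\sqrt n/\varepsilon$ time. On general graphs, a randomized algorithm running in $m^{1+o(1)}n/\varepsilon$ time leaves only the additive violation $\eta$. We also obtain integral flows that obey the relaxed ratio constraints after rounding up. Throughout, the input numbers and the accuracy parameters are assumed to lie in a quasi-polynomial range, and we count arithmetic operations.

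## 1 Introduction

Processing networks add proportional splitting to network flows, as it occurs in refining and manufacturing. A recurring aim in their study has been to solve them about as fast as ordinary flow problems. For exact solutions this is unrealistic at present: even acyclic processing networks encode all packing LPs (Schaefer, 1978), and solving these to high accuracy is as hard as solving linear equations (Kyng et al., 2020).

We show that the aim can be reached if the ratios are met up to a small relative error. The difficulty is that a ratio constraint has coefficients of both signs and no right-hand side. Its error must be measured against the throughput of a node, which is unknown in advance. It also matters that conservation stays exact. Errors in the ratios then have mean zero along a random path, and this yields the factor $\sqrt n$ on acyclic graphs.

### 1.1 Previous Work

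Koene (1982) developed a simplex method for processing networks, in which the ratios are prescribed exactly. The model with upper bounds is due to Holzhauser, Krumke, and Thielen; we refer to its presentation in Holzhauser (2016, Chapter 6). They give an FPTAS for acyclic graphs running in $\mathcal O(m^2\log m/\varepsilon^2)$ time and show that the integral problem is NP-hard to approximate. Holzhauser and Krumke (2016) treat costs in the same framework. For graphs with cycles, the best bounds known to us come from general LP algorithms. These now run in matrix multiplication time (arXiv:2612.24403) or in strongly polynomial time of high degree (arXiv:2612.15390).

Ordinary minimum cost flows can be computed in almost-linear time (Chen et al., 2022) and even in near-linear time (arXiv:2612.21496). Chen, Graur, and Sidford (2025) obtain almost-linear time with dependence $1/\varepsilon$ for multicommodity flows. Young (2014) treats mixed packing and covering constraints, Kolmogorov (2026) does so over block-structured domains, and Diakonikolas and Kornowski (2026) accelerate pure packing and covering. These algorithms rely on the coupling constraints having nonnegative coefficients.

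We borrow several ideas. Our notion of tolerance is essentially the componentwise backward error of Oettli and Prager (1964). Our outer iteration is an entropic proximal method related to the exponential multiplier method (Tseng and Bertsekas, 1993), with accumulated scales in the spirit of Duchi et al. (2011). Descent along minimum-ratio cycles with a power barrier is due to Chen et al. (2022), and we use the data structure of Chen et al. (2024). Lemma 3.1 combines the sorting network formulation of Goemans (2015) with the pairing step of Larmore and Hirschberg (1990).

### 1.2 Outline

Section 2 fixes the notation, and Section 3 shows how splits and flows react to small relative errors. Section 4 contains the main technical result: circulations with arbitrary side constraints of size $N$ can be computed with tolerance $\delta$ in $N^{1+o(1)}/\delta$ time (Theorem 4.6). Section 5 applies it to processing networks, first with a tolerance and then with the original ratios. Section 6 treats integral flows. Table 1 lists the results together with their restrictions.

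## 2 Preliminaries

Let $E^+(v)$ be the set of edges leaving $v$, let $d_v=|E^+(v)|$, and let $F_v=\sum_{e\in E^+(v)}x_e$ be the *throughput* of $v$. A *flow* is a vector $x\ge0$ that satisfies conservation at all nodes except $s$ and $t$. Its value $\mathrm{val}(x)$ is the excess at $t$. A *circulation* is a real vector that satisfies conservation at every node.

**Definition 2.1 (MFGPN):**

INSTANCE: A directed graph $G=(V,E)$ with source $s$, sink $t$, integral capacities $u_e\le U$, and ratios $\alpha_e\in(0,1]$.

TASK: Find a flow of maximum value $\mathrm{OPT}$ subject to $x_e\le u_e$ and $x_e\le\alpha_eF_v$ for all $v$ and $e\in E^+(v)$. ◁

A *processing node* is a node with an outgoing edge of ratio less than one. A *scheme* $\beta$ assigns a probability vector on $E^+(v)$ to every node with $d_v>0$. The following assumption can be established by deletions in linear time (cf. Holzhauser, 2016, Section 6.2).

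**Assumption 2.2:** All capacities are positive, and $\sum_{e\in E^+(v)}\alpha_e\ge1$ whenever $d_v>0$. If $G$ is acyclic, every edge lies on an $s$-$t$-path. ◁

For an instance of size $N$, a number is *moderate* if it is zero or its absolute value lies between $2^{-\mathrm{polylog}\,N}$ and $2^{\mathrm{polylog}\,N}$.

**Assumption 2.3:** All input numbers and the accuracy parameters $\delta,\varepsilon,\eta\in(0,1)$ are moderate. Arithmetic operations, logarithms, exponentials, and the solution of a monotone equation in one variable have unit cost. ◁

**Definition 2.4 (Tolerance):** A vector $x\ge0$ satisfies $Ax\le b$ *with tolerance* $(\delta,\eta)$ if $Ax-b\le\delta(|A|x+|b|)+\eta\mathbf 1$, where absolute values are taken entrywise. An equation counts as two inequalities. ◁

We write $\|\ell d\|_1=\sum_e\ell_e|d_e|$.

**Theorem 2.5 (Chen et al., 2024, Definition 3.7 and Theorem 3.8; see also Liu, 2025):**
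There are $\kappa=m^{-o(1)}$ and a deterministic data structure that maintains a circulation $f$ in a graph with moderate lengths $\ell>0$ and moderately bounded gradients $g$. For parameters $q,\Gamma>0$, it supports two operations.

- *Augment* either certifies that $|g\cdot d|\le q\|\ell d\|_1$ for all circulations $d$, or adds to $f$ a circulation $d$ with $\|\ell d\|_1=\Gamma$ and $g\cdot d\le-\kappa q\Gamma$. It reports edges with their flow values so that each $f_e$ stays within $\Gamma/\ell_e$ of its last reported value.
- *Update* reports a given edge and changes its length and gradient.

A sequence of $r$ operations causes $r\,m^{o(1)}$ reports and takes $(m+r)m^{o(1)}$ time. □

The cited interface offers Update for edges that have just been reported. We use it for arbitrary edges. The implementation supports this because the underlying minimum-ratio cycle structure is fully dynamic and the flow is stored in dynamic trees, where any value can be read on request.

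## 3 Structural Results

The inequalities $x_e\le(1+\delta)\alpha_eF_v$ do not imply that the split at $v$ is close to a feasible one in the relative sense. For $\alpha=(1-\delta/2,1)$ they permit the split $(1,0)$, although every feasible split uses the second edge. We therefore need a more stable description.

**Lemma 3.1:**
Let $\alpha_1,\dots,\alpha_d\in(0,1]$ have sum at least one, and let $W$ be moderate. In $d\cdot\mathrm{polylog}\,N$ time, one can construct a homogeneous linear system in $x_1,\dots,x_d$, $F$, and auxiliary variables with the following properties.

(a) Every $x\ge0$ with $F=\sum_ex_e$ and $x\le\alpha F$ extends to a solution with entries in $[0,F]$.

(b) There are $\delta_1=\delta/\mathrm{polylog}\,N$ and a moderate $\eta_1>0$ for which the following holds. Given a nonnegative solution with tolerance $(\delta_1,\eta_1)$ and $F=\sum_e x_e\le W$, one can compute in the same time a probability vector $\beta\le\alpha$ with $|x_e-\beta_eF|\le\delta x_e+\eta$ for all $e$.

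**Proof:** Take the least $B$ with $dW2^{-B}\le\eta/2$ and put $a_e=\lceil2^B\alpha_e\rceil$. Split $a_e$ into *pieces* $1,2,\dots,2^{j-1}$, with $j$ maximal, and the binary digits of the remainder. Every integer in $[0,a_e]$ is a sum of pieces, and each size occurs at most twice.

We build levels $0,\dots,B$. The input wires of level $j$ are the pieces of size $2^j$ and the *carries* from level $j-1$. They pass through a sorting network that puts large values first (Batcher, 1968). For $j<B$, outputs $2i-1$ and $2i$ are joined into a carry, and an unpaired last output is dropped. On level $B$, all outputs but the first are dropped. Each level has at most $4d$ inputs, and the total depth is polylogarithmic.

There is one variable per wire, subject to these constraints:

- $x_e$ is the sum of its pieces.
- A comparator with inputs $v_1,v_2$ and outputs $\mathrm{hi},\mathrm{lo}$ satisfies $v_1+v_2=\mathrm{hi}+\mathrm{lo}$, $\mathrm{lo}\le v_1$, and $\mathrm{lo}\le v_2$.
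- Each of two joined wires equals half of their carry.
- Dropped wires equal zero, and the first output of level $B$ equals $F$.

(a) By scaling and convexity, it suffices to treat a vertex of $\{0\le x\le a:\sum_ex_e=2^B\}$. Such a vertex is integral. Fill pieces that sum to $x_e$, leave the others empty, and let the comparators sort. By divisibility, every level $j<B$ has an even number of full wires, and level $B$ has exactly one. Hence all constraints hold.

(b) Consider a comparator, and rescale $v_1,v_2$ to have sum $\mathrm{hi}+\mathrm{lo}$. If one of them is now below $\min\{\mathrm{hi},\mathrm{lo}\}$, raise it to this value at the expense of the other. Both changes have relative size $\mathcal O(\delta_1)$, up to an additive $\mathcal O(\eta_1)$. The resulting pair equals
$$\big(\lambda\,\mathrm{hi}+(1-\lambda)\mathrm{lo},\ (1-\lambda)\mathrm{hi}+\lambda\,\mathrm{lo}\big)$$
for some $\lambda\in[0,1]$.

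Now propagate exact values backward. Start with $F$ on the top wire and zero on the dropped wires, halve the carries, and use these coefficients $\lambda$ at the comparators. At depth $i$, the exact and the given values agree up to a relative error $\mathcal O(i\delta_1)$ and an additive error $\mathcal O(i\eta_1)$. The exact values on level $j$ are at most $2^{j-B}F$, and those of the pieces sum to $F$.

This gives a vector $\hat x\le(\alpha+2^{-B})F$ with sum $F$. Cutting it down to $\alpha F$ and redistributing the excess changes each entry by at most $\eta/2$. We take the result as $\beta F$. □

In an acyclic graph, a scheme $\beta$ defines a random $s$-$t$-path. The flow of value one *on* $\beta$ gives each edge the probability that the path uses it.

**Lemma 3.2:**
Let $G$ be acyclic, and let $\beta,\beta'$ be schemes with $|\beta'_e-\beta_e|\le\theta\beta_e$ for all $e$. Suppose that every path contains at most $h$ nodes at which they differ. If a set of paths has probabilities $\pi$ and $\pi'$ under the two schemes, then, for all $q\ge1$,
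$$\pi'\le\pi^{1-1/q}\exp(q\theta^2h/2).$$

**Proof:** Draw a path according to $\beta$, and let $Z$ be the product of the factors $Z_e=\beta'_e/\beta_e$ along it. Given the past, the next $Z_e-1$ has mean zero and lies in $[-\theta,\theta]$. Hoeffding's lemma gives $\mathbb E Z_e^q\le\mathbb E\exp(q(Z_e-1))\le\exp(q^2\theta^2/2)$. Backward induction over the nodes yields $\mathbb EZ^q\le\exp(q^2\theta^2h/2)$, and Hölder's inequality proves the claim. □

## 4 Circulations with Side Constraints

We first consider a normal form.

**Definition 4.1 (Block system):** A *block system* consists of a graph in which every edge lies on a directed cycle, a partition of its $m$ edges into *blocks* of size at most three, and moderate coefficients $a_e\ne0$. Its cone $K$ consists of the circulations $z\ge0$ with $\sum_{e\in J}a_ez_e\le0$ for every block $J$. ◁

The algorithm increases a positive circulation $X$ in *phases*. Each phase nearly respects the constraints and halves $\sum_ez_e/X_e$ for all $z\in K$ simultaneously. A phase has about $1/\delta$ *steps*, each of which solves a saddle point problem. A single step may be expensive. However, its cost is governed by a regularizer $R$, and each step uses up $\delta R$ units of a potential. This bounds the total cost.

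### 4.1 The Saddle Point Problem of a Step

Put $L=C_0\ln(m/\delta)$ for a large constant $C_0$. By decreasing $\delta$, we may assume $16\le L\le1/\delta$. We write "poly" for bounds $(m/\delta)^{\mathcal O(1)}$. Their exponents, like all hidden constants in Lemmas 4.2 to 4.4, do not depend on $C_0$. We choose $C_0$ so that all these bounds are below $\exp(L-2)$.

During a phase, we measure the flow on $e$ in units of $X_e$ and replace $a_e$ by $a_eX_e$. The circulations then form a subspace $\mathcal W$ that contains $\mathbf 1$.

The *state* consists of a vector $\bar x>0$ and, for each block $J$, a scale $\sigma\ge\sum_{e\in J}|a_e|$, a weight $w\ge1$, and a price $\bar y\ge0$. We omit block indices. Define the potential
$$\Phi(x,y)=\sum_ex_e+\sum_J\big(y-\ln(1+y)\big),$$
and note that $\sum_Jy\le2\Phi+m$. We will maintain the invariant
$$\bar x_e\ge\exp(-L),\qquad\Phi(\bar x,\bar y)\le9mL^2,\qquad\sum_Jw\le40mL^3.\tag{1}$$

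For $e\in J$, let $c_e=|a_e|/\sigma$, and put
$$p=\sum_{e\in J}a_ex_e/\sigma,\qquad k=\sum_{e\in J}c_ex_e.$$
We use the convex functions
$$\rho(z)=(1+z)\ln(1+z)-z,\qquad T(z)=\rho(\delta z)/\delta^2,\qquad\psi(z)=Lz^{-1/L}.$$
Thus $T'(z)=\ln(1+\delta z)/\delta$ and $T''(z)=1/(1+\delta z)$. With $\omega_e=x_e^{-1/L}$, we have $\psi'(x_e)=-\omega_e/x_e$. The regularizer is $R(x,y)=R_1(x)+R_2(y)$, where
$$R_1(x)=\sum_e\psi(x_e)+\sum_JwT(k),\qquad R_2(y)=\sum_JwT(y/w).$$

For $\mu\in[\delta,1]$, $x>0$, and $y\ge0$, let
$$
\begin{aligned}
H_\mu(x,y)={}&\sum_e\Big(x_e\ln\frac{x_e}{\bar x_e}-x_e\Big)+\mu R_1(x)-\mu R_2(y)\\
&+\sum_J\Big[y\big(\ln(1+\bar y)+p-L\ln(1+\delta k)\big)-(1+\delta k)\rho(y)\Big].
\end{aligned}
$$
This function is convex in $x$ and strictly concave in $y$. Let $P_\mu(x)=\max_{y\ge0}H_\mu(x,y)$, with maximizer $y_\mu(x)$. Writing $r=\ln(1+y)$ and $\bar r=\ln(1+\bar y)$, the maximizer is determined in each block by
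$$\bar r+p-L\ln(1+\delta k)\le(1+\delta k)r+\mu T'(y/w),\quad\text{with equality if }y>0.\tag{2}$$
The gradient is $\nabla_eP_\mu=\ln(x_e/\bar x_e)-\mu\omega_e/x_e+g_e$, where
$$g_e=\frac{ya_e}\sigma-c_e\Big[\frac{\delta Ly}{1+\delta k}+\delta\rho(y)-\mu wT'(k)\Big].\tag{3}$$

We call a positive $x\in\mathcal W$ *$\mu$-centered* if
$$|\nabla P_\mu(x)\cdot d|\le\frac\mu4\sum_e\frac{\omega_e|d_e|}{x_e}\qquad\text{for all }d\in\mathcal W.$$

**Lemma 4.2:**
Assume (1). If $x$ is $\mu$-centered and $y=y_\mu(x)$, then all entries of $x$, $1/x$, and $y$ are at most poly. In particular, $\omega_e\in[1/3,3]$. Moreover,
$$\Phi(x,y)+\mu R(x,y)\le\Phi(\bar x,\bar y)+4\mu mL.$$

**Proof:** Multiplying (2) by $y$ and using (3), we obtain
$$
\begin{aligned}
\sum_{e\in J}g_ex_e={}&y(r-\bar r)+\delta k(y-r)+Ly\Big(\ln(1+\delta k)-\frac{\delta k}{1+\delta k}\Big)\\
&+\mu yT'(y/w)+\mu wkT'(k).
\end{aligned}
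$$
The second and third terms are nonnegative. Furthermore, $zT'(z)\ge T(z)$, $y(r-\bar r)\ge(y-r)-(\bar y-\bar r)$, and $x_e\ln(x_e/\bar x_e)\ge x_e-\bar x_e$. Centeredness with $d=x$ therefore gives
$$\Phi(x,y)+\mu R(x,y)\le\Phi(\bar x,\bar y)+\mu\big(L+\tfrac54\big)\sum_e\omega_e.\tag{4}$$

Write $\Phi=\Phi(x,y)$. We have $g_e\le c_e(y+wk)$, $k\le\Phi$, and $\ln(x_e/\bar x_e)\le x_e+L$. Centeredness with $d=\mathbf 1$ thus gives $\omega_e/x_e\le\mathrm{poly}\cdot(1+\Phi)$. Since $\omega_e=(\omega_e/x_e)^{1/(L+1)}$, inequality (4) implies $\Phi\le\mathrm{poly}\cdot\sqrt{1+\Phi}$. Hence $\Phi$ and all $1/x_e$ are at most poly. Inserting $\omega_e\le3$ into (4) completes the proof. □

### 4.2 Computing a Step

Let $D_T(z,z')=T(z)-T(z')-T'(z')(z-z')$ be the Bregman divergence of $T$. Define $D_\psi$, $D_1$, and $D_2$ likewise for $\psi$, $R_1$, and $R_2$. The formula for $T''$ gives
$$T(z)\ge\tfrac14z\min\{z,1/\delta\},\qquad \min\{D_T(z,z'),D_T(z',z)\}\ge\frac{z^2}{4(1+\delta z)}\ \text{ if }z\ge4z'.\tag{5}$$

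**Lemma 4.3:**
Assume (1). Let $x^\circ\in\mathcal W$ be positive, and let $mL^3\le S\le\mathrm{poly}$. Let $\Omega$ be the set of positive $x\in\mathcal W$ with $P_\mu(x)\le P_\mu(x^\circ)$. Suppose that every $x\in\Omega$ satisfies
$$P_\mu(x)\ge P_\mu(x^\circ)-\mu S,\qquad R(x,y_\mu(x))\le S,$$
and that the entries of $x$ and $y_\mu(x)$ are at most poly. Then a $\mu$-centered point can be computed from $x^\circ$ in $S\,m^{o(1)}$ time, without knowing $S$.

**Proof:** Write $P=P_\mu$. On $\Omega$, we have $x_e\ge S^{-L}$ and $\omega_e\ge1/3$. So $P$ has a minimizer $x^*\in\Omega$. For $e\in J$, define the moderate lengths
$$\ell_e=\frac1{\sqrt{x_e}}+\frac{\sqrt{\mu\omega_e}}{x_e}+c_e\sqrt\Lambda,\qquad\text{where }\Lambda=1+\frac{y+\mu w}{1+\delta k}.$$
Lengths and gradient entries depend only on the variables of their own block.

*Stability.* Move in a direction $d$ within one block, and put $\xi=\sum_{e\in J}c_e|d_e|$. We use $\delta L\le1$ and $r\le L$. Differentiating (2) shows that $r$ changes at a rate of at most $3\xi/(1+\delta k)$. By (3), $g_e$ then changes at a rate of at most $10\Lambda c_e\xi$. The remaining part of $\nabla_eP$ changes at a rate of at most $2\ell_e^2|d_e|$.

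Suppose that $\|\ell d\|_1\le c\sqrt\mu$ for a small constant $c$. Then $x_e$, $1+y$, and $1+\delta k$ change by factors close to one. Hence the lengths change by a factor of at most two, and $\nabla_eP$ changes by $\mathcal O(\ell_e\|\ell d\|_1)$.

*Algorithm.* We run epochs with $q=c\sqrt\mu,\ c\sqrt\mu/2,\dots$ until $q\le\exp(-L)$. Each epoch uses Theorem 2.5 with $\Gamma=c\kappa q$, lengths $\ell$, and gradients $\nabla P$, converted to the original units. We call Augment until it returns a certificate. Whenever it reports an edge, we update all edges of that block.

By stability, the stored gradients have error $\mathcal O(\Gamma\ell_e)$ throughout an augmentation. Each augmentation therefore decreases $P$ by at least $\kappa q\Gamma/2$, and an epoch ends with
$$|\nabla P(x)\cdot d|\le4q\|\ell d\|_1\qquad\text{for all }d\in\mathcal W.\tag{6}$$
Since $\ell_ex_e/(\mu\omega_e)\le\mathrm{poly}$, the last point is $\mu$-centered.

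It remains to show that (6) implies $P(x)-P(x^*)=\mathcal O(q^2S)$. Each epoch then has $\mathcal O(S/\kappa^2)$ augmentations; for the first epoch, this holds by hypothesis.

*The gap.* Let $d=x^*-x$ and $\Theta=-\nabla P(x)\cdot d\ge P(x)-P(x^*)$. Since $\nabla P(x^*)\cdot d=0$, monotonicity of gradients gives $\Theta\ge\sum_e\Theta_e$, where
$$\Theta_e=d_e\ln(x_e^*/x_e)+\mu d_e\big(\psi'(x_e^*)-\psi'(x_e)\big).$$
For $y=y_\mu(x)$, we have $H_\mu(x^*,y)\le H_\mu(x,y)$. So $\Theta$ also bounds the Bregman divergence of $H_\mu(\cdot,y)$ between $x^*$ and $x$. Thus $\Theta\ge\sum_J\Theta_J$, where $k^*=k(x^*)$ and
$$\Theta_J=\mu wD_T(k^*,k)+y(\theta-1-\ln\theta),\qquad\theta=\frac{1+\delta k^*}{1+\delta k}.$$

We now bound $\|\ell d\|_1$. Consider the first two terms of $\ell_e$.

- If $x_e^*\le4x_e$, then $d_e^2(1/x_e+\mu\omega_e/x_e^2)=\mathcal O(\Theta_e)$. The two terms contribute $\mathcal O(\sqrt{\Theta_e})$.
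- If $x_e^*>4x_e$, then $\Theta_e\ge\frac12x_e^*(1+\mu\omega_e/x_e)$. By the inequality of arithmetic and geometric means, they contribute $\mathcal O(\Theta_e/\sqrt\mu)$.

For the third term, call a block *large* if $k^*\ge4(k+1/\delta)$. In this case $\theta\ge4$, and (5) gives
$$\Theta_J\ge\frac{k^*}5\Big(\frac{\mu w}\delta+\frac{\delta y}{1+\delta k}\Big)\ge\frac{k^*\sqrt{\mu\Lambda}}{15},$$
where we used $\mu\ge\delta$. A large block therefore contributes at most $2k^*\sqrt\Lambda=\mathcal O(\Theta_J/\sqrt\mu)$.

For any other block, $\Theta_e\ge d_e^2/(x_e+x_e^*)$ and $c_e\le1$ yield
$$\sqrt\Lambda\sum_{e\in J}c_e|d_e|\le\Big(\Lambda(k+k^*)\sum_{e\in J}\Theta_e\Big)^{1/2}.$$
By (5), $z\min\{z',1/\delta\}\le4(T(z)+T(z'))$ for all $z,z'\ge0$. Consequently,
$$
\begin{aligned}
\Lambda(k+k^*)&\le k+k^*+(y+w)\min\{k+k^*,5/\delta\}\\
&=\mathcal O\big(w\,[1+T(y/w)+T(k)+T(k^*)]\big).
\end{aligned}
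$$
These quantities sum to $\mathcal O(S)$. The Cauchy–Schwarz inequality now gives $\|\ell d\|_1=\mathcal O(\sqrt{S\Theta}+\Theta/\sqrt\mu)$. Together with (6) and $q\le c\sqrt\mu$, we obtain $\Theta=\mathcal O(q^2S)$. □

A direct application with $\mu=\delta$ could visit points at which $R$ is much larger than at the solution. We avoid this by decreasing $\mu$ gradually.

**Lemma 4.4:**
Assume (1). A $\delta$-centered point $\hat x$, with $\hat y=y_\delta(\hat x)$, can be computed in $m^{o(1)}\big(m+R(\hat x,\hat y)\big)$ time.

**Proof:** We need three growth estimates. In each of them, the second argument of the divergence is assumed to have entries at most poly:
$$
\begin{aligned}
R_1(x)&=\mathcal O\big(R_1(x')+LD_1(x,x')\big),\\
R_2(y)&=\mathcal O\big(R_2(y')+LD_2(y,y')\big),\\
R_2(y)&=\mathcal O\big(R_2(y')+LD_2(y',y)\big).
\end{aligned}\tag{7}
$$
Indeed, $\psi(z)\le2\psi(z')+D_\psi(z,z')$, and $T(z)\le16T(z')$ for $z\le4z'$. For $z>4z'$, use $T(z)\le T(z')+zT'(z')+D_T(z,z')$ or $T(z)\le zT'(z)$, respectively. Then apply (5) and the bound $T'(\zeta)\le L\zeta/(1+\delta\zeta)$ for $\zeta\le\mathrm{poly}$.

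Put $\gamma=c/L$ for a small constant $c$. We apply Lemma 4.3 to the values $\mu=\delta(1-\gamma)^{-j}\le1$ in decreasing order, ending with $j=0$. There are $\mathcal O(L^2)$ stages. The first starts at $\mathbf 1$, and each later stage starts at the previous result.

*First stage.* Here $\mu\ge1/2$. By (1) and $\max_y(y\zeta-\rho(y))\le\exp\zeta$, we have $P_\mu(\mathbf 1)=\mathcal O(mL^3)$. For every $x$ and $y=y_\mu(x)$, concavity gives
$$P_\mu(x)\ge H_\mu(x,0)+\mu D_2(0,y)\ge\sum_e(x_e-3\bar x_e)+\mu R_1(x)+\mu D_2(0,y).$$
By (5) and (7), the hypotheses of Lemma 4.3 hold with $S=\mathcal O(mL^4)$.

*A comparison inequality.* Let $x'$ be $\mu'$-centered, with $y'=y_{\mu'}(x')$ and $R'=R(x',y')$. Lemma 4.2 gives $mL/3\le R'\le\mathrm{poly}$. For any $x_e>0$,
$$\omega_e'|x_e-x_e'|/x_e'\le D_\psi(x_e,x_e')+3L.\tag{8}$$
Centeredness thus implies $\nabla P_{\mu'}(x')\cdot(x-x')\ge-\frac{\mu'}4D_1(x,x')-\mu'mL$ for all positive $x\in\mathcal W$. We combine this with convexity in $x$ and concavity in $y$, and then change the parameter from $\mu'$ to any $\mu\le\mu'$. The result is
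$$
\begin{aligned}
H_\mu(x',y)-H_\mu(x,y')\le{}&-\tfrac{\mu'}2\big(D_1(x,x')+D_2(y,y')\big)+\mu'mL\\
&+(\mu'-\mu)\big(R(x,y)-R'\big).
\end{aligned}\tag{9}
$$

*Later stages.* Let $\mu=(1-\gamma)\mu'$. By (7) and the choice of $\gamma$, the right-hand side of (9) is at most $-\frac\mu4D_1(x,x')+\mathcal O(\mu R')$. Take $y=y_\mu(x')$, and use $H_\mu(x,y')\le P_\mu(x)-\mu D_2(y',y_\mu(x))$. This gives
$$P_\mu(x)\ge P_\mu(x')+\tfrac\mu4D_1(x,x')+\mu D_2(y',y_\mu(x))-\mathcal O(\mu R').$$
On the sublevel set of $x'$, both divergences are therefore $\mathcal O(R')$. By (8) and (5), the entries of $x$ and $y_\mu(x)$ are at most poly there. By (7), Lemma 4.3 applies with $S=\mathcal O(LR'+mL^3)$.

*Total cost.* Apply (9) with $\mu=\delta$ twice: once centered at $(x',y')$ and tested with $(\hat x,\hat y)$, and once with the roles exchanged. The left-hand sides cancel, so
$$0\le2\mu'mL+(\mu'-\delta)\big(R(\hat x,\hat y)-R'\big).$$
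Every intermediate stage has $\mu'-\delta\ge\gamma\mu'$. Hence $R'\le R(\hat x,\hat y)+\mathcal O(mL^2)$, which proves the time bound. □

### 4.3 Phases

**Lemma 4.5:**
Given a block system and a moderate positive circulation $X$, one can compute in $m^{1+o(1)}/\delta$ time a circulation $\Delta$ with $0\le\Delta\le\mathrm{poly}\cdot X$ such that

1. $\sum_{e\in J}a_e\Delta_e\le3\delta L\sum_{e\in J}|a_e|(X_e+\Delta_e)$ for every block $J$, and
2. $\sum_ez_e/(X_e+\Delta_e)\le\frac12\sum_ez_e/X_e$ for every $z\in K$.

**Proof:** We work in the units of Section 4.1, so $X=\mathbf 1$. Start with $\bar x=\mathbf 1$, $\bar y=0$, $w_0=1$, and $\sigma_0=\sum_{e\in J}|a_e|$. For $i=1,\dots,I=\lceil L/\delta\rceil$, compute a $\delta$-centered point $x^i$ with prices $y^i$, and set
$$\bar x=x^i,\qquad\bar y=y^i,\qquad\sigma_i=\sigma_{i-1}(1+\delta k^i),\qquad w_i=w_{i-1}+\delta y^i.$$
Return $\Delta=\delta\sum_ix^i$. Note that $\sigma_I=\sum_{e\in J}|a_e|(1+\Delta_e)$.

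*Running time.* Let $R^i$ be the value of the regularizer in step $i$. By induction, Lemma 4.2 gives
$$\Phi(x^i,y^i)+\delta\sum_{j\le i}R^j\le m+4i\delta mL\le9mL^2.$$
Also, $\sum_Jw_i\le m+\delta I(18mL^2+m)\le40mL^3$. So (1) is maintained, and $\sum_iR^i\le9mL^2/\delta$. Lemma 4.4 gives the time bound.

*Claim 1.* We have $\delta T'(y^i/w_{i-1})=\ln(w_i/w_{i-1})$. Multiplying (2) by $\sigma_{i-1}$ yields
$$\sum_{e\in J}a_ex_e^i\le\sigma_ir^i-\sigma_{i-1}r^{i-1}+L(\sigma_i-\sigma_{i-1})+\sigma_I\ln\frac{w_i}{w_{i-1}}.$$
The sum over $i$ is at most $\sigma_I(r^I+L+\ln w_I)\le3L\sigma_I$.

*Claim 2.* Let $z\in K$, and put $\zeta=\sum_{e\in J}|a_e|z_e$. We use (3), the inequality $\sum_{e\in J}a_ez_e\le0$, and the bound $\ln(1+\delta k)\le L\delta k/(1+\delta k)$. They give
$$\sum_{e\in J}g_e^iz_e\le\frac{L\zeta}{\sigma_{i-1}}\cdot\frac{\delta k^iw_{i-1}-\delta y^i}{1+\delta k^i}=L\zeta\Big(\frac{w_{i-1}}{\sigma_{i-1}}-\frac{w_i}{\sigma_i}\Big).$$
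This telescopes to at most $L\zeta/\sigma_0\le L\sum_{e\in J}z_e$. The terms $z_e\ln(x_e^i/x_e^{i-1})$ telescope to at most $Lz_e$. Summing the centeredness conditions for $d=z$ and using $\omega_e\ge1/3$, we get
$$\frac\delta4\sum_ez_e\sum_i\frac1{x_e^i}\le2L\|z\|_1.$$
Finally, $\sum_i1/x_e^i\ge\delta I^2/\Delta_e\ge L^2/(\delta\Delta_e)$. Hence $\sum_ez_e/\Delta_e\le8\|z\|_1/L\le\|z\|_1/2$. □

We can now prove the main result of this section.

**Theorem 4.6:**
Let $Ax\le b$ be a system in the edge variables of a directed graph, with moderate coefficients of arbitrary signs. Let $N$ be the total number of edges, rows, and nonzero coefficients, and let $W$ be moderate. In $N^{1+o(1)}/\delta$ time, a deterministic algorithm either

- finds a circulation $x\ge0$ that satisfies $Ax\le b$ with tolerance $(\delta,\eta)$, or
- correctly reports that no circulation in $[0,W]^E$ satisfies $Ax\le b$.

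In the first case, $x$ has moderate entries and is positive on every edge that lies on a directed cycle.

**Proof:** Delete the edges that lie on no directed cycle. A new nonnegative variable can be represented by a new isolated cycle. Introduce such a variable $\tau$, and write each row of $Ax\le b\tau$ as an inequality between two sums with positive coefficients.

Arrange the terms of each sum in a balanced binary tree, with a new variable for each inner node. On the left side, require each inner node to be at least the sum of its children. On the right side, require it to be at most this sum. Require the left root to be at most the right root. Now subdivide edges so that each occurs in at most one constraint, and give each unused edge the constraint $-x_e\le0$.

This is a block system with $m=\mathcal O(N)$ edges. Any solution in $[0,W]^E$ extends to some $z\in K$ with $z_\tau=1$ and $\|z\|_1\le Z$, for a known moderate $Z$.

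Using an in-tree and an out-tree in each strongly connected component, compute a circulation $X$ with $1\le X_e\le3m$. Perform $n_0=\mathrm{polylog}\,N$ phases $X\leftarrow X+\Delta$ with parameter $\delta_0=\delta/\mathrm{polylog}\,N$. The entries of $X$ remain moderate.

If a solution exists, the second claim of Lemma 4.5 gives $X_\tau\ge2^{n_0}/Z$. If this inequality fails, we report infeasibility. Otherwise, let $x=X/X_\tau$. By the first claim, every block constraint holds for $x$ with tolerance
$$\big(3\delta_0Ln_0,\ 9mZ2^{-n_0}\max_e|a_e|\big).$$
Along the trees, the relative errors compound $\mathcal O(\log N)$ times, and $\mathcal O(N)$ additive errors accumulate. Choosing first $n_0$ large enough and then $\delta_0$ small enough gives the tolerance $(\delta,\eta)$. □

## 5 Approximability

Let $G'$ arise from $G$ as follows. Split each node $v$ by an edge $(v^-,v^+)$, turn each edge $(v,v')$ into $(v^+,v'^-)$, and add a *return edge* $(t^-,s^-)$. Flows of nonnegative value in $G$ correspond to nonnegative circulations in $G'$. The edge $(v^-,v^+)$ carries $F_v$, and the return edge carries the value.

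### 5.1 Ratios with a Tolerance

**Theorem 5.1:**
Under Assumption 2.3, on any directed graph, one can compute deterministically in $m^{1+o(1)}/\delta$ time a flow $x\le u$ with $\mathrm{val}(x)\ge(1-\delta)\mathrm{OPT}-\eta$ and a scheme $\beta^*\le\alpha$ such that
$$|x_e-\beta_e^*F_v|\le\delta x_e+\eta\qquad\text{for all }v\text{ and }e\in E^+(v).$$
In particular, after adjusting $\delta$ and $\eta$ by constant factors, $x_e\le(1+\delta)\alpha_eF_v+\eta$.

**Proof:** Apply Theorem 4.6 to $G'$. The side constraints are the capacities, the systems of Lemma 3.1, and a lower bound on the return edge. Their size is $m\cdot\mathrm{polylog}\,m$, and they have an exact solution whenever the lower bound is at most $\mathrm{OPT}$.

Use bisection on the lower bound in $[0,mU+1]$. We maintain one bound for which a circulation was found and one that exceeds $\mathrm{OPT}$, until they differ by at most $\eta/2$. Lemma 3.1(b) provides $\beta^*$. Since $u_e\ge1$, a sufficiently small tolerance ensures $x\le(1+\delta/4)u$. Dividing by $1+\delta/4$ proves the claim. □

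Budgets, lower bounds on ratios, and ratios on incoming edges are further linear side constraints. Theorem 4.6 thus handles them with the same kind of tolerance and in the same time.

### 5.2 The Original Ratios

Take $x$ and $\beta^*$ from Theorem 5.1 with $\delta\le1/3$, and let $\beta_e=x_e/F_v$ wherever $F_v>0$. At nodes that are not processing nodes, put $\beta'=\beta^*=\beta$. At a processing node, move each $\beta_e^*$ to the nearest point of $[(1-\delta)\beta_e,(1+\delta)\beta_e]$. This changes it by at most $\eta/F_v$. Normalizing the result gives a probability vector $\beta'$ with
$$|\beta_e'-\beta_e|\le3\delta\beta_e,\qquad\sum_{e\in E^+(v)}|\beta_e'-\beta_e^*|\le2d_v\eta/F_v.\tag{10}$$

**Theorem 5.2:**
Let $G$ be acyclic with at most $h$ processing nodes on any path, where $1\le h\le n$. Under Assumption 2.3, a feasible flow of value at least $(1-\varepsilon)\mathrm{OPT}$ can be computed deterministically in $m^{1+o(1)}\sqrt h/\varepsilon$ time.

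**Proof:** We may assume that $\varepsilon$ is small. The flow of value one on any scheme bounded by $\alpha$ is feasible, so $1\le\mathrm{OPT}\le mU$. Choose
$$\eta=\varepsilon/m,\qquad\lambda=\ln(mU/\eta),\qquad\delta=\varepsilon/\sqrt{h\lambda}.$$
Then $\nu=\mathrm{val}(x)\ge(1-2\varepsilon)\mathrm{OPT}$, and $x$ is the flow of value $\nu$ on $\beta$. Let $x'$ and $x^*$ be the flows of value $\nu$ on $\beta'$ and $\beta^*$.

Apply Lemma 3.2 with $\theta=3\delta$ and $q=\lambda/\varepsilon$. Since $(\eta/\nu)^{-1/q}\le\exp\varepsilon$, we obtain
$$x_e'\le\exp(6\varepsilon)\max\{x_e,\eta\},\qquad F_v'\le\exp(6\varepsilon)\max\{F_v,\eta\}.$$
By (10), the random paths of $\beta'$ and $\beta^*$ can be coupled so that they differ with probability at most
$$\sum_v\frac{F_v'}\nu\min\Big\{1,\frac{d_v\eta}{F_v}\Big\}\le\exp(6\varepsilon)\frac{m\eta}\nu.$$
Hence $x_e^*\le\exp(6\varepsilon)(1+\varepsilon)u_e$. The flow $x^*$ satisfies all ratio constraints exactly and can be computed in topological order in $\mathcal O(m)$ time. Scaling it down and adjusting $\varepsilon$ by a constant factor completes the proof. □

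**Theorem 5.3:**
Let $G$ be any directed graph with at most $n_p$ processing nodes, where $1\le n_p\le n$. Under Assumption 2.3, a randomized algorithm running in $m^{1+o(1)}n_p/\varepsilon$ time computes, with high probability, a flow $x\le u$ with $\mathrm{val}(x)\ge(1-\varepsilon)\mathrm{OPT}-\eta$ and $x_e\le\alpha_eF_v+\eta$ for all $v$ and $e\in E^+(v)$.

**Proof:** If the return edge lies on no cycle, the zero flow is optimal. Otherwise, use $\delta=\varepsilon/n_p$ for small $\varepsilon$, and discard the flow outside the strongly connected component of $G'$ that contains the return edge.

On this component, $x$ is proportional to the stationary edge flow of the irreducible Markov chain defined by its splits. Replace $\beta$ by $\beta'$ at the processing nodes. Let $x'$ be the new stationary edge flow, scaled to have the same value as $x$.

By the Markov chain tree theorem, the stationary probability of a node is proportional to the total weight of the in-trees rooted at it. Here, the weight of a tree is the product of its transition probabilities. Each weight changes by a factor between $(1-3\delta)^{n_p}$ and $(1+3\delta)^{n_p}$. Thus $x_e'=(1\pm\mathcal O(\varepsilon))x_e$ for all $e$, and (10) gives $x_e'\le\alpha_eF_v'+\mathcal O(m\eta)$.

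The entries of $x'$ are moderate and positive, so the lazy chain has moderate conductance and mixing time. The algorithm of Cohen et al. (2017) approximates a stationary distribution in almost-linear time, with polylogarithmic dependence on the mixing time and the accuracy. It therefore yields $x'$ to any moderate accuracy. We restore conservation by routing the small imbalances along an in-tree and an out-tree of the component. Scaling down and adjusting $\varepsilon$ and $\eta$ proves the claim. □

## 6 Integral Flows

The maximum integral flow is NP-hard to approximate (Holzhauser, 2016, Theorem 6.38). This obstacle disappears when the relaxed ratio bounds are rounded up. As before, $\mathrm{OPT}$ denotes the fractional optimum.

**Theorem 6.1:**
Under Assumption 2.3, on any directed graph, one can compute deterministically in $m^{1+o(1)}/\delta$ time an integral flow $x\le u$ of value at least $\lfloor(1-\delta)\mathrm{OPT}\rfloor$ with
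$$x_e\le\lceil(1+\delta)\alpha_eF_v\rceil\qquad\text{for all }v\text{ and }e\in E^+(v).$$

**Proof:** Put $\alpha'=(1+\delta)\alpha$. Theorem 5.1, applied with $\delta/4$ and $\eta=\frac\delta4\min_e\alpha_e$, gives a flow $x$ with $\lfloor\mathrm{val}(x)\rfloor\ge\lfloor(1-\delta)\mathrm{OPT}\rfloor$. It satisfies $x_e\le\alpha_e'F_v$ at all nodes with $F_v\ge1$.

At such a node, write $F_v=f_0+f$ with $f_0=\lfloor F_v\rfloor$. Put $k_e=\lceil\alpha_e'f_0\rceil$ and $z_e=\max\{x_e-k_e,0\}\le\alpha_e'f$. We claim that $\sum_ez_e\le f$. Let $Q$ be the set of edges with $z_e>0$. If $\sum_{e\in Q}k_e\ge f_0$, the claim follows from $\sum_{e\in Q}x_e\le F_v$. Otherwise, $\sum_{e\in Q}\alpha_e'<1$, and it follows from $z_e\le\alpha_e'f$.

In $G'$, leave $f_0$ units on $(v^-,v^+)$, and send $f$ units from $v^-$ to a new node $v^*$. From $v^*$, send $z_e$ units directly to the head of each edge $e$ and the rest to $v^+$. The edge $e$ itself keeps $x_e-z_e$ units.

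Round this circulation to an integral one, moving every entry to its floor or ceiling. This takes $\mathcal O(m\log m)$ time (Kang and Payor, 2015). After merging the two parts of each edge, $e$ carries at most $\lceil x_e\rceil\le u_e$ units.

If $f$ is rounded to zero, the throughput of $v$ is $f_0$, and $e$ carries at most $k_e$ units. Otherwise, the throughput is at least $F_v$, and the bound $\lceil x_e\rceil$ suffices. At a node with $F_v<1$, the new throughput is zero or one, and the claim is immediate. □

## 7 Conclusion

With a tolerance on the ratios, generalized processing networks can be solved approximately in almost-linear time on all graphs. On acyclic graphs, this yields an approximation scheme for the original problem whose running time is at most $m^{3/2+o(1)}/\varepsilon$.

| Result | Graphs | Ratio constraint | Value at least | Time |
|---|---|---|---|---|
| Theorem 5.1 | all | $x_e\le(1+\delta)\alpha_eF_v+\eta$ | $(1-\delta)\mathrm{OPT}-\eta$ | $m^{1+o(1)}/\delta$ |
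| Theorem 5.2 | acyclic | exact | $(1-\varepsilon)\mathrm{OPT}$ | $m^{1+o(1)}\sqrt n/\varepsilon$ |
| Theorem 5.3 (randomized) | all | $x_e\le\alpha_eF_v+\eta$ | $(1-\varepsilon)\mathrm{OPT}-\eta$ | $m^{1+o(1)}n/\varepsilon$ |
| Theorem 6.1 (integral) | all | $x_e\le\lceil(1+\delta)\alpha_eF_v\rceil$ | $\lfloor(1-\delta)\mathrm{OPT}\rfloor$ | $m^{1+o(1)}/\delta$ |

*Table 1: Summary of the results. Capacities and conservation are exact, and Assumption 2.3 applies throughout.*

Three questions remain open. Unlike the earlier FPTAS for acyclic graphs, our algorithms are not strongly polynomial, and it would be interesting to remove the bound on the numbers. On graphs with cycles, we do not know how to avoid the additive error $\eta$ within the same time. Finally, it is open whether exact ratios can be achieved in almost-linear time for fixed $\varepsilon$, even on acyclic graphs.
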